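\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{A Short Proof that the Characteristic Set of a Network Can Depend on the Message Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\N,d)$ be the set of characteristics of the finite fields over which a network $\N$ has a $d$-dimensional vector linear solution. Das and Rai proved that, for any non-empty finite sets of primes $P_1$ and $P_2$, some network has $P(\N,1)=P_1$ and $P(\N,2)=P_1\cup P_2$. They also proved that the set can grow or shrink in the same way between dimensions $2$ and $3$. We obtain all three theorems from one construction: given finite sets of primes $Q\subseteq R$ and an integer $n\geq2$, we build a network with $P(\N,d)=R$ when $n$ divides $d$, and $P(\N,d)=Q$ otherwise. The proof consists of a dimension count for two kernels and one matrix identity. It needs no polymatroids and no earlier result on network coding. The same argument determines which sequences of subsets of a fixed finite set of primes occur as $P(\N,1),P(\N,2),\ldots$.
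\end{abstract}

\section{Introduction}
In vector linear network coding (VLNC), the messages and edge symbols of a network are vectors of length $d$ over a finite field, and the nodes apply linear maps to them. The case $d=1$ is scalar linear network coding (SLNC). When different terminals demand different messages, the existence of a solution can depend on the message dimension $d$ and on the characteristic of the field.

The standard example of dependence on $d$ is the M-network of M\'edard \textit{et al.} \cite{medard}, which Dougherty \textit{et al.} \cite{matroid} showed to be linearly solvable exactly in even dimensions. Das and Rai \cite{das} and Connelly and Zeger \cite{rings} gave networks that are linearly solvable exactly when a given integer divides $d$. Networks that confine the characteristic to a given finite set of primes, in every dimension, were given by Rai and Dey \cite{rai} and by Connelly and Zeger \cite{nonlinear,capacity}. The latter are known as the Char-$m$ networks.

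Das and Rai \cite{source} discovered that the two effects interact: changing $d$ can replace one non-empty set of admissible characteristics by another. Their proof first analyses an auxiliary network, Char-$q$-$s$, through some forty matrix equations. This network is joined to the M-network and, separately, to a generalized M-network with $27$ terminals. The two resulting networks are studied by discrete polymatroids, with individual arguments for dimensions $1$, $2$ and $5$ of the second. Finally, the theorem on Char-$m$ networks is invoked. We are not aware of an earlier simplification of this proof.

\subsection{Notations}
Throughout, $\F$ is a finite field, $d$ is a positive integer, and $\mathbb{P}$ is the set of all primes. For an integer $q$, ``$q=0$ in $\F$'' means that the characteristic of $\F$ divides $q$. As in \cite{source}, $P(\N,d)$ consists of the primes $p$ such that $\N$ has a $d$-dimensional VLNC solution over some finite field of characteristic $p$. For the networks constructed here, such a solution then exists over every finite field of characteristic $p$.

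\subsection{Our Contributions}
We give a short, self-contained proof of the main theorems of \cite{source}, namely Theorems 15--17 of that paper. They are three special cases of our Theorem~\ref{main}, which treats all dimensions at once. The remaining results of \cite[Section IV]{source} on specific dimensions and on rings follow in a few lines (Corollary~\ref{further}).

The idea of helping an M-type network by side information that is available only in certain characteristics is due to Das and Rai. Their side information meets part of the demand of one terminal, and they redo the rank analysis for each combined network. We make the help all or nothing. Every source is joined to every terminal that demands it by a \emph{gate}, which can pass the whole message if $q=0$ in $\F$, and passes no information about it otherwise. This can be done to any network (Lemma~\ref{or}), so dimension and characteristic can be analysed separately.

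Both ingredients also become simpler. For the dimension, we use a variant of the M-network with only two groups of sources, for which the integrality argument of \cite{matroid,das,rings} reduces to comparing a maximum with an average (Lemma~\ref{dim}). For the characteristic, the gate takes the place of both Char-$q$-$s$ and Char-$m$ (Lemma~\ref{gate}). Like those networks, it rests on sums that omit one of $q+1$ terms.

As a supplement, Theorem~\ref{all} describes all sequences $(P(\N,d))_{d\geq1}$ whose terms lie in a fixed finite set of primes. It is not needed for the results of \cite{source}.

\subsection{Organization of the paper}
Section~\ref{model} fixes the model. Section~\ref{parts} gives the three lemmas on which the proof rests, and Section~\ref{results} deduces the theorems. Section~\ref{conclusion} ends with a question.

\section{Vector Linear Network Coding}\label{model}
We use the model of \cite{source}. A network is a finite directed acyclic graph with sources, which have no incoming edges, and terminals, which have no outgoing edges. Each terminal demands the messages of certain sources. In a $d$-dimensional linear code over $\F$, each source generates a message in $\F^d$, and each edge carries a vector in $\F^d$ that is a linear function of what its tail generates or receives. The code is a \emph{solution} if each terminal has a linear map that recovers its demands from the vectors it receives, for all values of the messages.

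It is convenient to describe networks by links. A \emph{link} is an edge between two new intermediate nodes. Its \emph{inputs} are sources or earlier links, and its tail receives one connecting edge from each input source and from the head of each input link. A terminal \emph{sees} a source or link if it receives a connecting edge from that source or from the head of that link. A matrix applied on a connecting edge can be absorbed into the maps at the head of that edge, so we may assume that connecting edges only copy. Thus each link carries an arbitrary $\F^d$-valued linear function of its inputs, and each terminal decodes from what it sees. We denote a source or link and its vector by the same letter.

We write $\G_1\sqcup\G_2$ for the disjoint union of two networks. It has a $d$-dimensional solution over $\F$ exactly when both $\G_1$ and $\G_2$ do.

\section{Constituent Networks}\label{parts}

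\subsection{Network $\D_n$}
For $n\geq2$, the network $\D_n$ consists of:
\begin{itemize}
\item sources $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$;
\item links $f_1,\ldots,f_{n-1}$, each with inputs $a_1,\ldots,a_n$, and a link $g$ with inputs $b_1,\ldots,b_n$;
\item for $1\leq i,j\leq n$, a link $h_{ij}$ with inputs $a_i,b_j$, and a terminal $t_{ij}$ that sees $f_1,\ldots,f_{n-1},g,h_{ij}$ and demands $a_i$ and $b_j$.
\end{itemize}

\begin{lemma}\label{dim}
$\D_n$ has a $d$-dimensional VLNC solution over $\F$ if and only if $n$ divides $d$.
\end{lemma}
\begin{IEEEproof}
Let $d=nk$. Send the first $d-k$ symbols of every $a_i$, which is $(n-1)d$ symbols in all, on $f_1,\ldots,f_{n-1}$. Send the first $k$ symbols of every $b_j$ on $g$. Terminal $t_{ij}$ lacks $k$ symbols of $a_i$ and $d-k$ symbols of $b_j$, and these fit on $h_{ij}$.

Conversely, take a solution. Let $K\subseteq(\F^d)^n$ be the space of tuples $a=(a_1,\ldots,a_n)$ on which $f_1,\ldots,f_{n-1}$ vanish, and $L$ the space of tuples $b=(b_1,\ldots,b_n)$ on which $g$ vanishes. Put
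\[
\alpha_i=\dim\{a_i: a\in K\},\qquad \beta_j=\dim\{b_j: b\in L\}.
\]
A subspace lies in the product of its projections, so
\begin{equation}\label{sums}
\sum_i\alpha_i\geq\dim K\geq d,\qquad \sum_j\beta_j\geq\dim L\geq(n-1)d.
\end{equation}
For $(a,b)\in K\times L$, terminal $t_{ij}$ recovers $(a_i,b_j)$ from $h_{ij}\in\F^d$ alone. Hence
\begin{equation}\label{pair}
\alpha_i+\beta_j\leq d.
\end{equation}
By (\ref{sums}), $\max_i\alpha_i\geq d/n$ and $\max_j\beta_j\geq d-d/n$. By (\ref{pair}), both are equalities. So $d/n$ is an integer.
\end{IEEEproof}

\subsection{Gate-$q$ network}
Let $q\geq1$, and read indices modulo $q+1$. The Gate-$q$ network on a source $s$ consists of $s$ and:
\begin{itemize}
\item new sources $x_0,\ldots,x_q$;
\item for each $i$, a link $y_i$ with inputs $x_i$ and $s$;
\item a link $u$ with inputs $y_0,\ldots,y_q$;
\item for each $i$, a terminal $r_i$ that sees $u$, $y_i$ and all $x_j$ with $j\notin\{i,i+1\}$, and demands $x_{i+1}$.
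\end{itemize}

\begin{lemma}\label{gate}
For Gate-$q$, the following hold in every dimension $d$ and over every $\F$.
\begin{enumerate}
\item[(a)] For each $d\times d$ matrix $A$ with $qA=0$, there is a solution with $y_0=x_0+As$.
\item[(b)] If $q\neq0$ in $\F$, then in every solution $y_0$ is a linear function of $x_0$ alone.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Put $y_i=x_i+As$ and $u=\sum_i y_i$. Terminal $r_i$ computes
\[
u-y_i-\sum_{j\notin\{i,i+1\}}x_j=x_{i+1}+qAs=x_{i+1}.
\]

(b) Write $y_i=B_ix_i+A_is$ and $u=\sum_iC_iy_i$, with $d\times d$ matrices. The message $x_{i+1}$ reaches $r_i$ only through $u$, so its coefficient $C_{i+1}B_{i+1}$ in $u$ is invertible. Hence all $B_i$ and $C_i$ are invertible.

Fix $i$ and a value of $s$. Set $x_j=0$ for $j\notin\{i,i+1\}$, and choose $x_i$ so that $y_i=0$. Then
\[
u=C_{i+1}B_{i+1}x_{i+1}+\sum_{j\neq i}C_jA_js,
\]
and we can choose $x_{i+1}$ so that $u=0$. Now $r_i$ sees only zeros, so $x_{i+1}=0$. Since $s$ was arbitrary,
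\begin{equation}\label{omit}
\sum_{j\neq i}C_jA_j=0\qquad\text{for every }i.
\end{equation}
Thus the $q+1$ matrices $C_iA_i$ all equal $\sum_jC_jA_j$, and (\ref{omit}) reads $qC_0A_0=0$. As $q\neq0$ and $C_0$ is invertible, $A_0=0$.
\end{IEEEproof}

\subsection{Network $\G[q]$}
Let $\G$ be any network and let $q\geq1$. For each terminal $t$ of $\G$ and each source $s$ that it demands, add a new copy of Gate-$q$ on $s$, and let $t$ also see the source $x_0$ and the link $y_0$ of that copy. Call the resulting network $\G[q]$.

\begin{lemma}\label{or}
$\G[q]$ has a $d$-dimensional VLNC solution over $\F$ if and only if $q=0$ in $\F$ or $\G$ has such a solution.
\end{lemma}
\begin{IEEEproof}
If $q=0$ in $\F$, use Lemma~\ref{gate}(a) with $A=I$ in every gate. Each terminal of $\G$ then obtains each of its demands as $y_0-x_0$. If $\G$ has a solution, keep it and use $A=0$ in every gate.

Conversely, suppose that $q\neq0$ in $\F$ and that $\G[q]$ has a solution. Set all the new messages to zero. By Lemma~\ref{gate}(b), all new edges entering terminals of $\G$ then carry zero, whatever the original messages are. So the code restricts to a solution of $\G$.
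\end{IEEEproof}

\section{Main Results}\label{results}
Let $\Z$ be the network with one source, one terminal demanding it, and no edges. It has no solution. By Lemma~\ref{or}, $\Z[m]$ therefore has a $d$-dimensional solution over $\F$ exactly when $m=0$ in $\F$. Below, an empty product equals $1$.

\begin{theorem}\label{main}
Let $Q\subseteq R$ be finite sets of primes and let $n\geq2$. There is a network $\N$ such that, for every $d\geq1$,
\[
P(\N,d)=\begin{cases}R&\text{if $n$ divides $d$},\\ Q&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Let $q$ and $m$ be the products of the primes in $Q$ and in $R$, and put $\N=\D_n[q]\sqcup\Z[m]$. Let $\F$ have characteristic $p$. By Lemmas~\ref{dim} and~\ref{or}, the first part has a $d$-dimensional solution over $\F$ exactly when $p\in Q$ or $n$ divides $d$. The second part has one exactly when $p\in R$.
\end{IEEEproof}

\begin{corollary}[{\cite[Theorems 15--17]{source}}]\label{three}
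For any non-empty finite sets of primes $P_1$ and $P_2$, each of the following holds for some network $\N$:
\begin{enumerate}
\item[(a)] $P(\N,1)=P_1$ and $P(\N,2)=P_1\cup P_2$;
\item[(b)] $P(\N,2)=P_1$ and $P(\N,3)=P_1\cup P_2$;
\item[(c)] $P(\N,2)=P_1\cup P_2$ and $P(\N,3)=P_2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{main} with $R=P_1\cup P_2$ and with $(n,Q)=(2,P_1)$, $(3,P_1)$ and $(2,P_2)$, respectively.
\end{IEEEproof}

This completes the proof of the main theorems of \cite{source}. Its other three theorems on solvability come from the same networks. In a scalar linear code over a ring, messages and edge symbols are ring elements, and coefficients multiply on the left.

\begin{corollary}[{\cite[Theorems 14, 18 and 20]{source}}]\label{further}
The following networks exist.
\begin{enumerate}
\item[(a)] For each finite set of primes $Q$, a network with $P(\N,1)=Q$ and $P(\N,2)=\mathbb{P}$.
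\item[(b)] A network with VLNC solutions in dimensions $2$ and $3$ (over different fields), but with none in dimension $5$ over any finite field.
\item[(c)] For each prime $p$, a network that has an SLNC solution over $\F$ exactly when $|\F|$ is a power of $p$, and that has an SLNC solution over a non-commutative ring with $16$ elements.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
We use Lemmas~\ref{dim} and~\ref{or}. For (a), take $\D_2[q]$, where $q$ is the product of the primes in $Q$. For (b), take $\N=\D_2[2]\sqcup\D_3[3]$, which has $P(\N,2)=\{3\}$, $P(\N,3)=\{2\}$ and $P(\N,5)=\emptyset$.

For (c), take $\D_2[p]$. It has a scalar solution over $\F$ exactly when $p=0$ in $\F$, and it has a $2$-dimensional solution over $\F_2$. As in \cite{rings}, let the coding matrices of the latter act on $2\times2$ matrices instead of column vectors. Each column is decoded correctly, so this is a scalar solution over the ring of $2\times2$ matrices over $\F_2$.
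\end{IEEEproof}

By deleting terminals from $\D_n$, we obtain every possible pattern within a finite set of primes.

\begin{theorem}\label{all}
Let $R_1,R_2,\ldots$ be subsets of a finite set of primes $R$. There is a network $\N$ with $P(\N,d)=R_d$ for all $d\geq1$ if and only if $R_d\cap R_e\subseteq R_{d+e}$ for all $d,e\geq1$.
\end{theorem}
\begin{IEEEproof}
Necessity is the usual direct sum argument (see \cite{rings}). Solutions of dimensions $d$ and $e$ over finite fields of equal characteristic remain solutions over a common finite extension. Run side by side, they form a solution of dimension $d+e$.

For sufficiency, let $S$ be a set of positive integers closed under addition. We first construct a network $\G_S$ that, over every $\F$, has a $d$-dimensional solution exactly when $d\in S$. If $S$ is empty, take $\Z$. Otherwise $S$ is generated under addition by finitely many integers $n_1,\ldots,n_k$: take its least element in each residue class modulo $\min S$ that it meets. Repeating a generator if necessary, assume $n=n_1+\cdots+n_k\geq2$. Partition $\{1,\ldots,n\}$ into blocks of sizes $n_1,\ldots,n_k$. Obtain $\G_S$ from $\D_n$ by keeping $h_{ij}$ and $t_{ij}$ only when $i$ and $j$ lie in the same block.

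In a solution of $\G_S$, (\ref{sums}) still holds, and (\ref{pair}) holds within each block. Summing (\ref{pair}) over the pairs with $i=j$ and comparing with (\ref{sums}) gives $\sum_i\alpha_i=d$ and $\beta_j=d-\alpha_j$ for all $j$. Then (\ref{pair}) says that $\alpha_i\leq\alpha_j$ whenever $i$ and $j$ share a block. So $\alpha_i$ has a constant value $c_l$ on block $l$, and $d=\sum_l c_ln_l\in S$.

Conversely, let $d=\sum_lc_ln_l$ with integers $c_l\geq0$, and put $\alpha_i=c_l$ for $i$ in block $l$. Send $d-\alpha_i$ symbols of each $a_i$ on $f_1,\ldots,f_{n-1}$, and $\alpha_j$ symbols of each $b_j$ on $g$. Each remaining terminal $t_{ij}$ lacks $\alpha_i+d-\alpha_j=d$ symbols, which fit on $h_{ij}$. Thus $\G_S$ has the required property.

By hypothesis, $S(p)=\{d:p\in R_d\}$ is closed under addition for each $p\in R$. Let $m$ be the product of the primes in $R$, and put
\[
\N=\Z[m]\sqcup\bigsqcup_{p\in R}\G_{S(p)}[m/p].
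\]
The part $\Z[m]$ excludes all characteristics outside $R$. In characteristic $p\in R$, Lemma~\ref{or} shows that $\G_{S(p)}[m/p]$ has a $d$-dimensional solution exactly when $d\in S(p)$, while all other parts have one for every $d$. Hence $P(\N,d)=R_d$.
\end{IEEEproof}

\section{Conclusion}\label{conclusion}
The interaction between dimension and characteristic found by Das and Rai follows from two independent facts. A network can require that $n$ divide $d$, and any network can be modified so that it becomes linearly solvable when $q=0$ in the field, with no change to its linear solvability otherwise. Within a finite set of primes, direct sums of solutions impose the only restriction on the sets $P(\N,d)$. We have not determined which sequences occur when the union of these sets is infinite.

\end{document}
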